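# Online Infinite-Dimensional Regression Without a Basis: Learning Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of Lipschitz, possibly nonlinear, operators between the unit balls of two Hilbert spaces under squared loss. Call a class *basis-free* if it is closed under orthogonal transformations of the input and of the output. We prove that every basis-free class that is learnable from i.i.d. data is also learnable from adversarial data. At fixed accuracy, a batch sample complexity of $n$ yields an online learner that needs $O(n^2)$ rounds, with no dependence on dimension and polylogarithmic dependence on the Lipschitz constant. The exponent $2$ is optimal. Under invariance on the input side alone, the price is exponential, and this is also optimal. Finally, we characterize learnability under either form of invariance by a nonlinear analog of singular values, and show that it is equivalent to sequential uniform convergence and to uniform approximation by finite-width encoder–decoder maps.

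## 1 Introduction

Raman, Subedi, and Tewari (2024) studied the online learning of linear operators between infinite-dimensional Hilbert spaces. They proved that $p$-Schatten balls are online learnable for $p<\infty$, and that the operator norm ball is not learnable even from i.i.d. data. For these classes, therefore, an adversary does not move the boundary of learnability. They closed by asking for a characterization of learnability, for its relation to uniform convergence, and for an extension to nonlinear operators.

The agreement between the two settings needs an explanation, because online learning is usually much harder than batch learning. Thresholds separate the two (Littlestone, 1988), and thresholds can be encoded by diagonal linear contractions. So linearity is not the reason.

In this paper, we show that symmetry is enough. A Schatten ball does not depend on a choice of orthonormal bases. The same is true of multi-index models, balls of dot-product kernels, and fully connected networks with Frobenius norm constraints. We make the following contributions for arbitrary classes of uniformly Lipschitz operators.

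1. For classes invariant under orthogonal transformations of the input, realizable batch learnability, agnostic batch learnability, online learnability, and sequential uniform convergence are equivalent. They hold exactly when a sequence of *reflection numbers* tends to zero (Theorem 1).

2. Our main result converts any batch learner for a basis-free class into an online learner. If $n$ samples give excess risk $\varepsilon^2$, then $n^2\varepsilon^{-3}\ln^3(3L/\varepsilon)$ rounds give average regret $O(\varepsilon)$, where $L$ is the Lipschitz constant. Under input invariance alone, a number of rounds exponential in $n$ suffices (Theorem 2).

3. Both the quadratic and the exponential dependence on $n$ are necessary (Theorem 3).

The key step for contribution (2) shows that a learnable operator barely changes when its inputs pass through a suitably biased Gaussian sketch into $O(n)$ dimensions. The bias depends on the entire stream, but it has relative entropy only $O(n^2)$. An online learner can therefore pay for not knowing it.

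### 1.1 Related Works

Our starting point is Raman et al. (2024), together with the batch bounds for Schatten balls of Tabaghi et al. (2019). Guarantees for nonlinear operators typically concern a specific architecture, such as PCA-Net (Bhattacharya et al., 2021; Lanthaler, 2023), or a specific family of input measures (Liu, 2026). Oliveira (2026) allows dependent data under a stochastic noise model. General batch-to-online conversions are known when the adversary is smoothed (Haghtalab et al., 2021; Block et al., 2022) or must announce the instances in advance (Kakade and Kalai, 2005). We leave the adversary unrestricted.

Closest to Theorem 1 is the work of Magen and Shamir (2023). They use low-rank approximation to show that Lipschitz functions of Frobenius-bounded linear maps are batch learnable. Theorem 1 gives a converse: every learnable invariant class is approximately of this kind, once $\|x\|$ is added as a feature.

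Theorem 1 also has qualitative relatives in other fields. On the unitary group, Roelcke uniformly continuous functions are weakly almost periodic, a property that corresponds to model-theoretic stability (see Ben Yaacov and Tsankov, 2016; Ibarlucía, 2016). The continuity hypothesis there plays the role of condition (f) below, and no rates are given. For Boolean functions, having few isomorphic copies forces a junta-like structure (Chakraborty et al., 2012). We know of no earlier counterpart of Theorems 2 and 3.

We borrow several techniques: random projection (Arriaga and Vempala, 2006), Gaussian posteriors (Langford and Shawe-Taylor, 2002), spreading normalized vectors in the spirit of Forster (2002), random rotations in lower bounds (Warmuth and Vishwanathan, 2005), and enumerating the outputs of a batch learner (Hopkins et al., 2022). We also use the column selection theorem of Youssef (2014).

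## 2 Preliminaries

### 2.1 Hilbert Spaces and Invariant Classes

Let $\mathcal V$ and $\mathcal W\ne\{0\}$ be real separable Hilbert spaces with closed unit balls $\mathcal X$ and $\mathcal Y$. The space $\mathcal V$ is infinite-dimensional, while $\mathcal W$ may have any dimension. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

Throughout, $\mathcal F$ is a nonempty class of $L$-Lipschitz maps from $\mathcal X$ to $\mathcal Y$, with $L\ge1$.

**Definition 1 (Invariant Classes).** The class $\mathcal F$ is *input-invariant* if $f\circ U\in\mathcal F$ for every $f\in\mathcal F$ and every orthogonal $U$ on $\mathcal V$. It is *basis-free* if, in addition, $Q\circ f\in\mathcal F$ for every orthogonal $Q$ on $\mathcal W$.

### 2.2 Online and Batch Learning

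In round $t$, an online learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in\mathcal Y$, and then sees $y_t\in\mathcal Y$. The minimax regret is
$$R_T(\mathcal F)=\inf_{\mathcal A}\sup_{(x_t,y_t)_{t\le T}}\mathbb E\Big[\sum_{t=1}^T\|\hat y_t-y_t\|^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\|f(x_t)-y_t\|^2\Big].$$
A batch learner maps an i.i.d. sample $S\sim\mathcal D^n$ to a predictor $\hat f_S:\mathcal X\to\mathcal Y$. The minimax excess risk is
$$\mathcal E_n(\mathcal F)=\inf_{\hat f}\sup_{\mathcal D}\Big(\mathbb E\|\hat f_S(x)-y\|^2-\inf_{f\in\mathcal F}\mathbb E\|f(x)-y\|^2\Big).$$
Its realizable version $\mathcal E^0_n(\mathcal F)$ restricts the supremum to distributions under which $y=f(x)$ for some $f\in\mathcal F$. Note that $0\le\mathcal E_n^0\le\mathcal E_n\le1$.

**Definition 2 (Learnability).** The class $\mathcal F$ is *online learnable* if $R_T(\mathcal F)=o(T)$, and *batch learnable* if $\mathcal E_n(\mathcal F)\to0$.

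The sequential Rademacher complexity of the loss class is
$$\mathrm{Rad}_T(\mathcal F)=\sup_{x,y}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\sigma_t\|f(x_t(\sigma_{<t}))-y_t(\sigma_{<t})\|^2,$$
where the $\sigma_t$ are independent uniform signs. Sequential uniform convergence is equivalent to $\mathrm{Rad}_T(\mathcal F)=o(T)$ (Rakhlin et al., 2015).

We use the following standard facts, along with the fact that the loss is $4$-Lipschitz in each argument on $\mathcal Y$.

* **Batch bounds.** Online-to-batch conversion gives $\mathcal E_n\le R_n/n$. Symmetrization gives $\mathcal E_n\le2\,\mathrm{Rad}_n/n$, and here it suffices to consider points $(x_t,y_t)$ that do not depend on $\sigma$.
* **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The function $p\mapsto e^{-\|p-y\|^2/8}$ is concave on $\mathcal Y$. Hence, given a prior $\pi$ on experts that predict in $\mathcal Y$, the weighted average forecaster has total loss at most $\mathbb E_{\nu}[\text{loss of the expert}]+8\,\mathrm{KL}(\nu\|\pi)$ for every distribution $\nu$.
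* **Online gradient descent** (Zinkevich, 2003). On a closed convex set of diameter $D$ in a Hilbert space, convex losses with gradients bounded by $G$ admit regret $2DG\sqrt T$, simultaneously for all $T$.

## 3 Batch Learnable Invariant Classes are Online Learnable

In this section, we characterize the learnable input-invariant classes. The characterization uses the following quantity, which is attached to a single operator.

**Definition 3 (Twins and Reflection Numbers).** Two tuples $(z_j),(z_j')\in\mathcal X^n$ are *twins* if
$$\|z_j\|=\|z_j'\|\ \text{ for all }j,\qquad\langle z_i,z_j\rangle=\langle z_i,z_j'\rangle=\langle z_i',z_j'\rangle\ \text{ for all }i\ne j.$$
The $n$-th *reflection number* of $f$ is
$$\rho_n(f)=\sup_{\text{twins}}\Big(\frac1{4n}\sum_{j=1}^n\|f(z_j)-f(z_j')\|^2\Big)^{1/2},$$
and $\rho_n(\mathcal F)=\sup_{f\in\mathcal F}\rho_n(f)$.

Write $z_j=u_j+v_j$ and $z_j'=u_j-v_j$. The tuples are twins exactly when the $v_j$ are orthogonal to one another and to every $u_i$. In that case, the reflection along $v_j$ exchanges $z_j$ with $z_j'$ and fixes all the other points. By Cauchy–Schwarz, all twins satisfy
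$$\frac1n\sum_{j=1}^n\|f(z_j)-f(z_j')\|\le2\rho_n(f).\tag{1}$$

We also need one fixed feature map,
$$\Phi(x)=\big(2^{-(i+j+2)/2}\,\|x\|^j\,x^{\otimes i}\big)_{i,j\ge0}.$$
It maps $\mathcal X$ into the unit ball of a Hilbert direct sum of tensor powers of $\mathcal V$.

**Theorem 1 (Characterization of Learnability).** For an input-invariant class $\mathcal F$, the following are equivalent.

* (a) $\mathcal E_n^0(\mathcal F)\to0$.
* (b) $\mathcal F$ is batch learnable.
* (c) $\mathcal F$ is online learnable.
* (d) $\mathrm{Rad}_T(\mathcal F)=o(T)$.
* (e) $\rho_n(\mathcal F)\to0$.
* (f) For every $\varepsilon>0$ there is $k$ such that each $f\in\mathcal F$ is uniformly within $\varepsilon$ of a map $x\mapsto g(P_Ex,\|x\|)$ with $\dim E\le k$. Both $g$ and $E$ may depend on $f$.
* (g) For every $\varepsilon>0$ there is $B$ such that each $f\in\mathcal F$ is uniformly within $\varepsilon$ of $A\circ\Phi$ for some linear $A$ with $\|A\|_2\le B$.

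The proof, in Appendix A.1, shows that $g$ in (f) can be taken to be a polynomial with values in a subspace of bounded dimension. Thus encoder–decoder maps, with the norm of the input as one extra feature, approximate every learnable invariant class. Condition (g) says that after one fixed lifting, every such class reduces to the case $p=2$ of Raman et al. (2024).

The link between learning and reflection numbers is the following lemma.

**Lemma 1 (Reflection Numbers Bound the Risk).** If $\mathcal F$ is input-invariant, then $\rho_{2n}(\mathcal F)^2\le2\,\mathcal E_n^0(\mathcal F)$.

*Proof.* Fix $f\in\mathcal F$ and twins $u_j\pm v_j$, $j\le2n$. Draw uniform signs $\sigma$, and let $U_\sigma$ be the product of the reflections along those nonzero $v_j$ with $\sigma_j=-1$. Then $f\circ U_\sigma\in\mathcal F$ labels $u_j+v_j$ with $f(u_j+\sigma_jv_j)$.

Draw instances by choosing $j$ uniformly. A given index $j$ is absent from a sample of size $n$ with probability at least $1/2$. In that case $\sigma_j$ is independent of the sample, so the expected loss at $j$ is at least $\frac14\|f(u_j+v_j)-f(u_j-v_j)\|^2$. Averaging over $j$ proves the claim. ∎

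### 3.1 Examples

**Linear operators.** Let $f$ be a compact linear contraction with singular values $s_i(f)$. Since $f(u+v)-f(u-v)=2f(v)$, Ky Fan's maximum principle gives
$$\rho_n(f)^2=\frac1n\sum_{i\le n}s_i(f)^2.$$
An input-invariant class of such operators is therefore learnable if and only if $\sup_fs_n(f)\to0$. This recovers the dichotomy between $p<\infty$ and $p=\infty$. For invariant classes, Theorem 1 also gives a positive answer to the question of Raman et al. (2024) on whether learnability and sequential uniform convergence agree for uniformly bounded operators.

**A smooth obstruction.** The cubic $f(x)=\sum_i\langle x,e_i\rangle^3$, where $(e_i)$ is an orthonormal basis, has a bounded gradient and a Hessian of Hilbert–Schmidt norm at most $6$. The twins $(e_j),(-e_j)$ give $\rho_n(f)=1$ for all $n$. Hence no input-invariant class containing $f$ is learnable. In particular, Schatten bounds on the first two derivatives do not give a nonlinear extension of the linear theory.

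## 4 Online Learning Costs at Most the Square of Batch Learning

We now give the quantitative form of the implication from (b) to (c).

**Theorem 2 (Batch-to-Online Conversion).** Let $n,T\ge1$, $\varepsilon\in(0,1]$, and $\Lambda=\ln(3L/\varepsilon)$.

(i) If $\mathcal F$ is basis-free, then
$$R_T(\mathcal F)\le C\Big(\sqrt{\mathcal E_n(\mathcal F)}+\varepsilon\Big)T+C\,\frac{n^2\Lambda^3}{\varepsilon^2}.$$

(ii) If $\mathcal F$ is input-invariant, then
$$R_T(\mathcal F)\le C\Big(\sqrt{\mathcal E^0_n(\mathcal F)}+\varepsilon\Big)T+\exp\Big(\frac{Cn\Lambda^2}{\varepsilon}\Big).$$

Both bounds are attained by deterministic learners.

Part (i) turns any polynomial sample complexity bound for a basis-free class into a polynomial online bound. For example, consider scalar ReLU networks on $\mathcal X$ with no biases, depth $D$, and arbitrary widths. Suppose the Frobenius norms of the layers have product at most $B\ge1$, and the output is clipped to $[-1,1]$. The Rademacher bound of Golowich et al. (2018, Theorem 1) gives $\mathcal E_n\le CB\sqrt{D/n}$. The average regret is therefore $O(\varepsilon)$ after $B^4D^2\varepsilon^{-11}\ln^3(3B/\varepsilon)$ rounds.

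The proof relies on two lemmas, one for each side of the operator. For a linear map $G$ into $\mathbb R^m$, define the norm-preserving sketch
$$S_Gx=\|x\|\,\frac{Gx}{\|Gx\|},$$
with $S_Gx=0$ if $Gx=0$.

**Lemma 2 (Sketching the Inputs).** Let $f:\mathcal X\to\mathcal Y$ be $L$-Lipschitz, and let $m=\lceil3\cdot10^4\,n\Lambda/\varepsilon\rceil$. Let $x_1,\dots,x_T\in\mathcal X$ have span $V_0$, and let $\pi$ be the law of a linear map $V_0\to\mathbb R^m$ with i.i.d. $N(0,1/m)$ entries in an orthonormal basis. Then there are a linear isometry $J:\mathbb R^m\to\mathcal V$ and a distribution $\nu$ with $\mathrm{KL}(\nu\|\pi)\le m^2\Lambda$ such that
$$\frac1T\sum_{t=1}^T\mathbb E_{G\sim\nu}\|f(x_t)-f(JS_Gx_t)\|\le8\rho_n(f)+8\varepsilon.$$

The point $JS_Gx_t$ is usually far from $x_t$, so Lipschitz continuity alone cannot give this bound. The proof, in Appendix A.2, connects the two points by four exchanges of twins. It uses continuity only for perturbations of size about $\varepsilon/L$, which is why $L$ enters through its logarithm.

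**Lemma 3 (Compressing the Outputs).** Let $\mathcal F$ be basis-free, $f\in\mathcal F$, and $z_1,\dots,z_T\in\mathcal X$. There is a subspace $W_1\subseteq\mathcal W$ of dimension at most $n$ with
$$\frac1T\sum_{t=1}^T\operatorname{dist}(f(z_t),W_1)^2\le\mathcal E_n^0(\mathcal F).$$

*Proof.* Let $Q$ be a uniformly random orthogonal map of $W_2=\operatorname{span}\{f(z_t):t\le T\}$, extended by the identity. The uniform distribution on the pairs $(z_t,Qf(z_t))$ is realizable.

Condition on the sampled indices $t_1,\dots,t_n$, and put $W_1=\operatorname{span}\{f(z_{t_i}):i\le n\}$. Let $K$ equal $I$ on $W_1$ and $-I$ on $W_2\cap W_1^\perp$. Then $QK$ has the same law as $Q$ and produces the same sample, while
$$\|Qf(z_t)-QKf(z_t)\|=2\operatorname{dist}(f(z_t),W_1).$$
So every learner has expected loss at least $\operatorname{dist}(f(z_t),W_1)^2$ at $z_t$. The claimed inequality thus holds on average over the sampled indices, and hence for some choice of them. ∎

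*Proof of Theorem 2.* We first reduce to a finite instance space. Take $m$ from Lemma 2 with $2n$ in place of $n$, and identify $\mathbb R^m$ with a fixed subspace of $\mathcal V$. Let $\mathcal Z$ be an $(\varepsilon/L)$-net of its unit ball with $|\mathcal Z|\le e^{m\Lambda}$. Suppose that $\mathcal B$ is a deterministic learner with regret at most $r_T$ against $\mathcal F$ on all streams whose instances lie in $\mathcal Z$.

Our experts are indexed by vectors $g_1,\dots,g_T\in\mathbb R^m$, with the i.i.d. $N(0,I/m)$ prior. An expert applies Gram–Schmidt to the instances as they arrive, and defines $G$ by sending the $i$-th resulting vector to $g_i$. Thus $Gx_t$ is available in round $t$, and the prior law of $G$ is $\pi$. The expert rounds $S_Gx_t$ to a nearest point $z_t^G\in\mathcal Z$ and follows its own copy of $\mathcal B$ on the stream $(z_t^G,y_t)$. Our learner runs exponential weights over these experts.

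Fix a stream and $f\in\mathcal F$, and take $J,\nu$ from Lemma 2. The map $J$ extends to an orthogonal map of $\mathcal V$, so $f\circ J$ is the restriction of a member of $\mathcal F$. The loss of expert $G$ is therefore at most
$$r_T+\sum_t\|f(Jz_t^G)-y_t\|^2\le r_T+\sum_t\|f(x_t)-y_t\|^2+4\sum_t\|f(x_t)-f(JS_Gx_t)\|+4\varepsilon T.$$
Averaging over $\nu$ and applying Lemmas 1 and 2 gives
$$R_T(\mathcal F)\le r_T+C\Big(\sqrt{\mathcal E_n^0}+\varepsilon\Big)T+8m^2\Lambda.\tag{2}$$
It remains to construct $\mathcal B$.

**Proof of (i).** Fix a batch learner $\hat f$ with excess risk at most $\mathcal E_n+\varepsilon$. By convexity of the loss, we may take it to be deterministic. Fix a subspace $W_0\subseteq\mathcal W$ of dimension $\min\{n,\dim\mathcal W\}$, and an $\varepsilon$-net $\mathcal Y_0$ of its unit ball with $|\mathcal Y_0|\le e^{n\Lambda}$. Define
$$\mathcal H=\{P_{W_0}\circ\hat f_S:\ S\in(\mathcal Z\times\mathcal Y_0)^n\},\qquad\text{so that}\quad\ln|\mathcal H|\le n(m+n)\Lambda\le2m^2\Lambda.$$

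For each $h\in\mathcal H$, run online gradient descent over linear contractions $A:W_0\to\mathcal W$, with losses $\|Ah(z_t)-y_t\|^2$. This set of contractions has Hilbert–Schmidt diameter at most $2\sqrt n$, and the gradients have norm at most $4$. Let $\mathcal B$ combine these learners by exponential weights. Its regret against every map $A\circ h$ is at most $16\sqrt{nT}+16m^2\Lambda$.

Now fix a stream $(z_t,y_t)$ with $z_t\in\mathcal Z$, and fix $f\in\mathcal F$. Take $W_1$ from Lemma 3, enlarged to the dimension of $W_0$. Write $\Pi=P_{W_1}$, choose an orthogonal $Q$ with $QW_1=W_0$, and round $Q\Pi y_t$ to $y_t'\in\mathcal Y_0$.

Apply the batch guarantee to the uniform distribution on the pairs $(z_t,y_t')$, with comparator $Q\circ f\in\mathcal F$. Some sample achieves the guarantee, and projecting onto $W_0$ cannot increase the loss. Undoing the rounding costs $4\varepsilon$ per round on each side. Hence some $h\in\mathcal H$ satisfies
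$$\sum_t\|Q^{-1}h(z_t)-\Pi y_t\|^2\le\sum_t\|f(z_t)-\Pi y_t\|^2+(\mathcal E_n+9\varepsilon)T.$$
Add $\sum_t\|y_t-\Pi y_t\|^2$ to both sides. Since $Q^{-1}h(z_t)\in W_1$, we obtain
$$\sum_t\|Q^{-1}h(z_t)-y_t\|^2\le\sum_t\|f(z_t)-y_t\|^2+2\sum_t\langle(I-\Pi)f(z_t),y_t\rangle+(\mathcal E_n+9\varepsilon)T.$$
By Lemma 3 and Cauchy–Schwarz, the middle term on the right is at most $2T\sqrt{\mathcal E_n}$. The restriction of $Q^{-1}$ to $W_0$ is a contraction, so we may take
$$r_T=(3\sqrt{\mathcal E_n}+9\varepsilon)T+16\sqrt{nT}+16m^2\Lambda.$$
Substituting into (2) and using $\sqrt{nT}\le\varepsilon T+n/\varepsilon$ proves (i).

**Proof of (ii).** Let $\mathcal B$ run a separate copy of online gradient descent on $\mathcal Y$ for each point of $\mathcal Z$. Its regret against all maps $\mathcal Z\to\mathcal Y$ is at most $16\sqrt{|\mathcal Z|T}\le16\varepsilon T+16e^{m\Lambda}/\varepsilon$. Substituting into (2) proves (ii). ∎

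Theorem 2 also holds when $\mathcal V$ is finite-dimensional. The proof needs only $\dim\mathcal V\ge2m$. In smaller dimension, one skips the sketch and takes $\mathcal Z$ to be a net of $\mathcal X$.

## 5 Lower Bounds and Hardness Results

In this section, we show that the dependence on $n$ in each part of Theorem 2 is optimal.

**Theorem 3 (Quadratic and Exponential Separations).** For every sufficiently large $k$, there are classes $\mathcal F_1$ and $\mathcal F_2$ of $800$-Lipschitz operators with
$$\mathcal E_n(\mathcal F_i)\le C(k/n)^{1/4}\qquad\text{for all }n,$$
such that the following hold for all $T$.

(i) $\mathcal F_1$ is basis-free and $R_T(\mathcal F_1)\ge\min\{T,ck^2\}$.

(ii) $\mathcal F_2$ is input-invariant and $R_T(\mathcal F_2)\ge\frac12\min\{T,e^{ck}\}$.

The class $\mathcal F_1$ exists for every $\mathcal W$, including $\mathbb R$. For $\mathcal F_2$ we take $\mathcal W$ infinite-dimensional.

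Both classes need only $O(k)$ samples at any fixed accuracy. They are built by placing bumps on a random code in an unknown $k$-dimensional subspace. The code is rigid, so the unknown rotation adds little to the batch complexity. The next lemma, proved in Appendix B, makes this precise.

Let $\phi(s)=\max\{0,1-800(1-s)\}$. For a finite set $\mathcal C$ of unit vectors in $\mathbb R^k$ and a set $\mathcal H$ of maps from $\mathcal C$ to the unit sphere of $\mathcal W$, let $\mathcal F_{\mathcal H}$ consist of the operators
$$f_{B,h}(x)=\sum_{v\in\mathcal C}\phi(\langle x,Bv\rangle)\,h(v),$$
where $h\in\mathcal H$ and $B:\mathbb R^k\to\mathcal V$ is a linear isometry. Define
$$\mathfrak r_n(\mathcal H)=\sup_{v_i\in\mathcal C,\ y_i\in\mathcal Y}\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i\langle h(v_i),y_i\rangle.$$

**Lemma 4 (Rotations of a Rigid Code).** For large $k$, there is a set $\mathcal C$ of $N=\lfloor e^{k/256}\rfloor$ unit vectors in $\mathbb R^k$, at pairwise distance at least $1$, such that for all $\mathcal H$ and $n$,
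$$\mathcal E_n(\mathcal F_{\mathcal H})\le C(k/n)^{1/4}+C\,\mathfrak r_n(\mathcal H)/n.$$

*Proof of Theorem 3.* Take $\mathcal C$ from Lemma 4. If $\phi(\langle x,Bv\rangle)>0$, then $\|x-Bv\|<1/20$, so the bumps have separated supports. Consequently $f_{B,h}$ is $800$-Lipschitz, takes values in $\mathcal Y$, and satisfies $f_{B,h}(Bv)=h(v)$ and $f_{B,h}(0)=0$. The class $\mathcal F_{\mathcal H}$ is input-invariant.

In the online lower bounds, we fix $B$, present instances $Bv$, and pad the stream with pairs $(0,0)$ if necessary. In the batch bounds, we may assume $n\ge k$ because $\mathcal E_n\le1$.

**Proof of (i).** Split $\mathcal C$ into $k$ ordered lists, each of length at least $\lfloor N/k\rfloor$. Let $\mathcal H$ consist of the maps $v\mapsto b(v)w$, where $w\in\mathcal W$ is a unit vector and $b:\mathcal C\to\{\pm1\}$ is nondecreasing along each list. Then $\mathcal F_1=\mathcal F_{\mathcal H}$ is basis-free.

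The functions $b$ have VC dimension $k$, so their Rademacher sum is at most $C\sqrt{kn}$. The contraction inequality (6) in Appendix B, applied to the product $b(v_i)\langle w,y_i\rangle$, gives $\mathfrak r_n(\mathcal H)\le C\sqrt{kn}$. Lemma 4 now gives the batch bound.

An adversary can run a binary search with independent uniform labels $\pm w$ on each list in turn. This gives a realizable stream of length $k\lfloor\log_2\lfloor N/k\rfloor\rfloor\ge ck^2$, on which every learner has expected loss at least $1$ per round.

**Proof of (ii).** Write $\mathcal C=\{v^1,\dots,v^N\}$, and index an orthonormal basis $(\psi_s)$ of $\mathcal W$ by finite binary strings. For $\tau\in\{0,1\}^N$, set $h_\tau(v^t)=\psi_{\tau_1\cdots\tau_t}$. Let $\mathcal H=\{h_\tau\}$ and $\mathcal F_2=\mathcal F_{\mathcal H}$.

Draw $\tau$ uniformly and present the code in order. Given the past, each label is uniform on two orthonormal vectors. The learner's expected loss is therefore at least $1/2$ in each of the $N$ rounds.

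To bound $\mathfrak r_n(\mathcal H)$, let $\lambda=n^{-1/4}$. Coordinates of the $y_i$ that are smaller than $\lambda$ in absolute value contribute at most $\lambda n$ in total. The rest of each $y_i$ has $\ell_1$ norm at most $1/\lambda$, so by convexity we may replace it with some $\pm\psi_{s_i}/\lambda$.

As a function of $\tau$, the quantity $\langle h_\tau(v_i),\psi_{s_i}\rangle$ is either zero or the indicator that $s_i$ is a prefix of $\tau$. The prefix sets of strings form a class of VC dimension one. Hence $\mathfrak r_n(\mathcal H)\le\lambda n+C\sqrt n/\lambda\le Cn^{3/4}$, and Lemma 4 completes the proof. ∎

### 5.1 Invariance and Continuity are Both Needed

**Without invariance.** Let $(e_i)$ and $(\psi_i)$ be orthonormal bases, and let $f_\theta$ be the linear isometry sending $e_i$ to $\psi_i$ for $i\le\theta$ and to $-\psi_i$ otherwise. The only part of the loss that depends on $\theta$ is $\langle f_\theta(x),y\rangle$. This is a combination of thresholds with coefficients in the $\ell_1$ unit ball, so $\mathcal E_n\le C/\sqrt n$. Binary search gives $R_T\ge T$.

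**Without a bound on $L$.** Consider the maps $x\mapsto\operatorname{clip}_{[-1,1]}\big(L(\|x\|-\theta)\big)\,w$, with $\theta\in\mathbb R$ and $\|w\|=1$. This class is basis-free. Its scalar factors have pseudodimension one, so $\mathcal E_n\le C/\sqrt n$ for every $L$. Binary search over radii spaced $2/L$ apart gives $R_T\ge\min\{T,\log_2L-2\}$. Some power of $\log L$ is therefore necessary in Theorem 2.

## 6 Discussion and Open Questions

Theorems 2 and 3 determine the worst-case price of adversarial data at fixed accuracy and fixed $L\ge800$, for a class with batch sample complexity $n$.

| Symmetry of the class | Rounds needed online |
|---|---|
| None | $\infty$ |
| Input side | $e^{\Theta(n)}$ |
| Input and output sides | $\Theta(n^2)$ |

We have not determined the optimal dependence on the accuracy. In particular, Theorem 2 does not recover the exponents known for Schatten balls. This leaves the following question.

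> Is $R_T(\mathcal F)\le C\,T\,\mathcal E_n(\mathcal F)+n^2\operatorname{polylog}(LT)$ for every basis-free class?

When $\mathcal V=\mathcal W$, one may also change the basis on both sides at once. This weaker symmetry allows residual maps such as the identity plus a compact operator.

> Does a polynomial conversion hold for classes closed only under $f\mapsto U^{-1}\circ f\circ U$?

Finally, our learner is not computationally efficient. It would be useful to know when an efficient batch learner for a basis-free class yields an efficient online learner.

## Appendix A. Upper Bound Proofs

### A.1 Proof of Theorem 1

The implications (c)⇒(b), (d)⇒(b), and (b)⇒(a) follow from Section 2.2. Lemma 1 gives (a)⇒(e), because $\rho_n$ is nonincreasing in $n$: one can drop the pair with the smallest difference. In the remaining steps, let $\varepsilon\le1$.

**(e)⇒(f).** Choose $n$ with $\rho_n(\mathcal F)\le\varepsilon/4$, and let $N=\lceil16nL^2/\varepsilon^2\rceil$. We claim that $k=2N$ works.

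Suppose it fails for some $f$. Then, for every $E$ with $\dim E\le2N$, there are $x,x'\in\mathcal X$ with equal norms and equal projections onto $E$ such that $\|f(x)-f(x')\|>\varepsilon$. Apply this $N$ times, each time taking $E$ to be the span of the points already chosen. We obtain pairs $u_j\pm v_j$ with $u_j\perp v_j$, where the $v_j$ are nonzero and mutually orthogonal.

Let $I$ be a uniformly random $n$-element subset of $\{1,\dots,N\}$, and let $\Pi$ project onto $\operatorname{span}\{v_i:i\in I\}$. By Bessel's inequality,
$$\mathbb E\,\frac1n\sum_{j\in I}\|\Pi u_j\|^2\le\frac{n-1}{N-1}\le\frac nN.$$
Fix a set $I$ for which the average is at most $n/N$. The points $(u_j-\Pi u_j)\pm v_j$, $j\in I$, lie in $\mathcal X$ and form twins. By (1) and Lipschitz continuity,
$$2\rho_n(f)>\varepsilon-2L\sqrt{n/N}\ge\varepsilon/2,$$
which is a contradiction.

**(f)⇒(g).** Enlarge $E$ to dimension $k$. Choose an orthonormal basis $b_1,\dots,b_k$ of $E$ and a unit vector $b_0\perp E$. On the compact set $K=\{(a,s)\in\mathbb R^k\times[0,1]:\|a\|\le s\}$, define
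$$\bar f(a,s)=f\Big(\sum_{i=1}^ka_ib_i+\sqrt{s^2-\|a\|^2}\,b_0\Big).$$
With $a(x)=(\langle x,b_i\rangle)_{i\le k}$, condition (f) gives $\|f(x)-\bar f(a(x),\|x\|)\|\le2\varepsilon$.

The maps $\bar f$ share a modulus of continuity. Hence there are points $p_1,\dots,p_r\in K$ and a continuous partition of unity $\chi_1,\dots,\chi_r$, all independent of $f$, such that $\sum_l\chi_l\,\bar f(p_l)$ is within $\varepsilon$ of $\bar f$. Replace each $\chi_l$ by a polynomial that is within $\varepsilon/r$ of it on $K$.

A monomial in $(a(x),\|x\|)$ has the form $\langle b_{i_1}\otimes\dots\otimes b_{i_d},\|x\|^jx^{\otimes d}\rangle$. So the $l$-th polynomial equals $\langle\theta_l,\Phi(x)\rangle$, where $\|\theta_l\|$ is bounded independently of $f$. The operator $A=\sum_l\bar f(p_l)\otimes\theta_l$ then has uniformly bounded Hilbert–Schmidt norm, and $A\circ\Phi$ is within $4\varepsilon$ of $f$.

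**(g)⇒(c) and (d).** Assume $B\ge1$. The losses of $f$ and $A\circ\Phi$ differ by at most $5\varepsilon$. For instances in the unit ball and targets of norm at most $B$, Raman et al. (2024) prove that the class $\{A:\|A\|_2\le B\}$ has regret at most $6B^2\sqrt T$ and sequential Rademacher complexity at most $3B^2\sqrt T$.

Apply this to the instances $\Phi(x_t)$, and project the predictions onto $\mathcal Y$. Both $R_T(\mathcal F)$ and $\mathrm{Rad}_T(\mathcal F)$ are then at most $5\varepsilon T+6B^2\sqrt T$. Since $\varepsilon$ is arbitrary, both are $o(T)$. ∎

### A.2 Proof of Lemma 2

We use the following case of Youssef (2014, Corollary 1.2, with parameter $1/6$).

**Column selection.** If $w_1,\dots,w_N$ are unit vectors with $\|\sum_iw_i\otimes w_i\|_{\mathrm{op}}\le\lambda$, then some $\lfloor N/(324\lambda)\rfloor$ of them have a Gram matrix with spectrum in $[2/3,3/2]$.

Set $\eta=\varepsilon/L$, $b=324n/\varepsilon$, and $\rho=\rho_n(f)$. For a random point $Z\in\mathcal X$, write
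$$\Delta_t(Z)=\mathbb E\|f(x_t)-f(Z)\|.$$
This depends only on the law of $Z$. Suppose there are random twins of length $n$ in which every $z_j$ has the law of $Z$ and every $z_j'$ has the law of $Z'$. Then (1) gives
$$\Delta_t(Z')\le\Delta_t(Z)+2\rho.\tag{3}$$

**Step 1: Spreading the residuals.** For a subspace $E\subseteq V_0$, write $x_t=a_t+r_t$ with $a_t=P_Ex_t$, and let $\ell_t=\|r_t\|$. Call $t$ *active* if $\ell_t>\eta$, and in that case set $w_t=r_t/\ell_t$.

Start with $E=\{0\}$. As long as $\sum_{t\text{ active}}w_t\otimes w_t$ has an eigenvalue above $T/b$, add a corresponding unit eigenvector $w$ to $E$. This vector lies in $V_0\cap E^\perp$.

The potential $\sum_t\ln(\ell_t^2+\eta^2)$ always lies between $T\ln\eta^2$ and $T\ln2$. Each addition lowers it by at least
$$\sum_t\frac{\langle w,r_t\rangle^2}{\ell_t^2+\eta^2}\ge\frac12\sum_{t\text{ active}}\langle w,w_t\rangle^2\ge\frac T{2b}.$$
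The process therefore stops with $\dim E\le2b\ln(2/\eta^2)\le4b\Lambda\le m$.

By column selection, any collection of at least $\varepsilon T$ active indices now contains $n$ indices whose vectors $w_t$ have Gram spectrum in $[2/3,3/2]$. Remove such *blocks* one at a time, until fewer than $\varepsilon T$ active indices remain.

**Step 2: The distribution $\nu$.** Choose an $m$-dimensional subspace $M\supseteq E$ and an isometry $J:\mathbb R^m\to M$. From now on, identify $\mathbb R^m$ with $M$ through $J$. Draw $G_0\sim\pi$, and let $\nu$ be the law of
$$G=P_E+\eta\,G_0P_E+G_0(I-P_E).$$
Use an orthonormal basis of $V_0$ that extends one of $E$. Under both $\nu$ and $\pi$ the columns are independent, and only the columns belonging to $E$ differ. Each of these has law $N(e,\eta^2I/m)$ for a unit vector $e$, in place of $N(0,I/m)$. Hence
$$\mathrm{KL}(\nu\|\pi)=\dim E\cdot\frac m2\Big(\eta^2+2\ln\frac1\eta\Big)\le m^2\Lambda.$$

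If $t$ is inactive, then $Gx_t-x_t=\eta G_0a_t+G_0r_t-r_t$ has expected norm at most $3\eta$. Since $\|S_Gx-x\|\le2\|Gx-x\|$, we get $\Delta_t(S_Gx_t)\le6\varepsilon$. The active indices outside the blocks contribute at most $2\varepsilon T$ to $\sum_t\Delta_t(S_Gx_t)$. It remains to treat the blocks.

**Step 3: Moving a block to new directions.** Fix a block and number its indices $1,\dots,n$. Let $\mathbf w:\mathbb R^n\to\mathcal V$ have columns $w_j$, and let $\Gamma=\mathbf w^*\mathbf w$. Choose $n$-dimensional subspaces $H,H'$ orthogonal to each other, to $M$, and to $w_1,\dots,w_n$. Choose linear maps $\boldsymbol\theta:\mathbb R^n\to H$ and $\boldsymbol\theta':\mathbb R^n\to H'$ whose columns have Gram matrix $\Gamma$.

The matrix $D=I-\Gamma^{-1}$ commutes with $\Gamma$ and has norm at most $1/2$. Define
$$\boldsymbol\zeta=(\mathbf w+\boldsymbol\theta)D+\boldsymbol\theta'(I-2D^2)^{1/2}.$$
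Direct multiplication gives
$$\boldsymbol\zeta^*\boldsymbol\zeta=\Gamma,\qquad\mathbf w^*\boldsymbol\zeta=\boldsymbol\theta^*\boldsymbol\zeta=\Gamma-I.$$
All columns of these maps are orthogonal to $E$, and $\Gamma-I$ agrees with $\Gamma$ off the diagonal. Thus $(a_j+\ell_j\zeta_j)$ is a twin of both $(x_j)$ and $(a_j+\ell_j\theta_j)$.

Apply (1) twice, and average over a uniformly random orthogonal transformation of $H$ applied to $\boldsymbol\theta$. With $\theta$ uniform on the unit sphere of $H$, we obtain
$$\frac1n\sum_{j=1}^n\Delta_j(a_j+\ell_j\theta)\le4\rho.\tag{4}$$

**Step 4: Moving into $M$.** Fix $t$ in the block, and let $R=\|x_t\|$. Write $a_t=R\alpha u$, where $u\in M$ is a unit vector and $0\le\alpha<1$. Then $\ell_t=R\sqrt{1-\alpha^2}$. For $\beta\in[-1,1]$, define
$$Z_\beta=R\big(\beta u+\sqrt{1-\beta^2}\,\omega\big),$$
where $\omega$ is uniform on the unit sphere of $M\cap u^\perp$.

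Take uniformly random orthonormal $n$-tuples $(\vartheta_j)$ in $H$ and $(\omega_j)$ in $M\cap u^\perp$. The tuples $(a_t+\ell_t\vartheta_j)_j$ and $(a_t+\ell_t\omega_j)_j$ are twins. By (3),
$$\Delta_t(Z_\alpha)\le\Delta_t(a_t+\ell_t\theta)+2\rho.$$

Next, let $\beta=\alpha+(1-\alpha)\kappa$ with $|\kappa|\le n^{-1/2}$. Choose orthonormal vectors $p,q,v_1,\dots,v_n,v_1',\dots,v_n'$ in $M$, and set
$$z_j=R\big(\sqrt\alpha\,p+\sqrt{1-\alpha}\,v_j\big),\qquad z_j'=R\big(\sqrt\alpha\,p+\sqrt{1-\alpha}\,v_j'\big),$$
$$u'=\sqrt\alpha\,p+\sqrt{1-\alpha}\,\Big(\kappa\sum_jv_j'+\sqrt{1-n\kappa^2}\,q\Big).$$
The tuples $(z_j),(z_j')$ are twins. The vector $u'$ has unit norm, with $\langle z_j,u'\rangle=R\alpha$ and $\langle z_j',u'\rangle=R\beta$.

Apply a uniformly random orthogonal map of $M$ among those that send $u'$ to $u$. The image of each $z_j$ has the law of $Z_\alpha$, and the image of each $z_j'$ has the law of $Z_\beta$. Using (3) again,
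$$\Delta_t(Z_\beta)\le\Delta_t(a_t+\ell_t\theta)+4\rho\qquad\text{whenever}\quad\Big|\frac{1-\beta}{1-\alpha}-1\Big|\le\frac1{\sqrt n}.\tag{5}$$

**Step 5: Comparing with the sketch.** We have $Gx_t=z+\eta G_0a_t$, where $z=a_t+\ell_t\xi$ and $\xi=G_0w_t\sim N(0,I/m)$. Decompose $\xi=\xi_1u+s\omega$, with $s\ge0$ and $\omega$ a unit vector orthogonal to $u$. The direction $\omega$ is uniform and independent of $(\xi_1,s)$. Conditionally on $(\xi_1,s)$, the point $Rz/\|z\|$ therefore has the law of $Z_\beta$, where $\beta=\langle z,u\rangle/\|z\|$.

Let $\delta=1/(100\sqrt n)$, and call $(\xi_1,s)$ *good* if $|\xi_1|\le\delta$ and $|s-1|\le\delta$. We have $\mathbb E\xi_1^2=1/m$ and $\mathbb E(s-1)^2\le\mathbb E(s^2-1)^2\le2/m$. So the pair fails to be good with probability at most $3/(m\delta^2)\le\varepsilon$.

For a good pair, $z/R$ is within $2\delta$ of the unit vector $\alpha u+\sqrt{1-\alpha^2}\,\omega$. Writing $\gamma=\|z\|/R$, we get $|\gamma-1|\le2\delta$ and $|\beta-\alpha|\le4\delta$. Since $1-\beta^2=(1-\alpha^2)s^2/\gamma^2$, it follows that
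$$\frac{1-\beta}{1-\alpha}=\frac{s^2}{\gamma^2}\cdot\frac{1+\alpha}{1+\beta}\in[1-20\delta,\ 1+20\delta].$$
Thus (5) applies. Moreover, for a good pair,
$$\Big\|S_Gx_t-\frac{Rz}{\|z\|}\Big\|\le\frac{2R\,\eta\|G_0a_t\|}{\|z\|}\le4\eta\|G_0a_t\|.$$
This perturbation changes $f$ by at most $4\varepsilon$ in expectation, and pairs that are not good contribute at most $2\varepsilon$. Therefore
$$\Delta_t(S_Gx_t)\le\Delta_t(a_t+\ell_t\theta)+4\rho+6\varepsilon.$$

By (4), the average of $\Delta_t(S_Gx_t)$ over each block is at most $8\rho+6\varepsilon$. Adding the contributions from Step 2 gives the bound $8\rho+8\varepsilon$. ∎

## Appendix B. Proof of Lemma 4

**The code.** Let $q=150k$. We construct $\mathcal C$ with two properties.

* (P1) Distinct points of $\mathcal C$ are at distance at least $1$.
* (P2) There do not exist a linear contraction $O$ of $\mathbb R^k$ and $2q$ distinct points $v_1,v_1',\dots,v_q,v_q'\in\mathcal C$ with $\langle Ov_i,v_i'\rangle\ge1/2$ for all $i$.

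Draw the $N$ points independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, (P1) fails with probability at most $N^2e^{-k/8}$.

The contractions have a $\frac14$-net in operator norm of size at most $9^{k^2}$. If (P2) fails, then some $O'$ in this net satisfies $\sum_i\langle O'v_i,v_i'\rangle\ge q/4$. For fixed $O'$ and fixed indices, Hoeffding's inequality, applied conditionally on the $v_i$, bounds the probability of this event by $e^{-qk/32}$. So (P2) fails with probability at most
$$9^{k^2}N^{2q}e^{-qk/32}\le e^{-qk/128}.$$
A code with both properties therefore exists for large $k$.

**Reduction to Rademacher sums.** Assume $n\ge k$, and fix $(x_i,y_i)_{i\le n}$. By symmetrization, it suffices to show that
$$\mathbb E\sup_{B,h}\sum_i\sigma_i\|f_{B,h}(x_i)-y_i\|^2\le Ck^{1/4}n^{3/4}+C\,\mathfrak r_n(\mathcal H).$$
The left side is subadditive over partitions of the indices.

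We use the contraction inequality of Maurer (2016). If $\Psi:[-1,1]^2\to\mathbb R$ is $L_0$-Lipschitz, then for any set of sequences $(s_i,t_i)_i$ in $[-1,1]^2$,
$$\mathbb E\sup\sum_i\sigma_i\Psi(s_i,t_i)\le\sqrt2L_0\Big(\mathbb E\sup\sum_i\sigma_is_i+\mathbb E\sup\sum_i\sigma_it_i\Big).\tag{6}$$
For a unit vector $w$, we have $\|\phi(s)w-y\|^2-\|y\|^2=\Psi(s,\langle w,y\rangle)$, where $\Psi(s,t)=\phi(s)^2-2t\phi(s)$ is $C$-Lipschitz.

Set $\delta=1/20$, $K=\sqrt{kn}$, and $\lambda=(k/n)^{1/4}$. Call an index $i$ *heavy* if at least $n/K$ indices $j$ satisfy $\|x_j-x_i\|\le2\delta$, and *light* otherwise.

**Heavy indices.** Choose a maximal family of heavy points at pairwise distance greater than $4\delta$. Their $2\delta$-balls are disjoint, so the family has at most $K$ members. The heavy indices thus split into at most $K$ groups of diameter at most $8\delta$.

By (P1), for any $B$ at most one bump meets a given group $I$. On that group, $f_{B,h}(x_i)=\phi(\langle x_i,u\rangle)w$ for some unit vectors $u$ and $w$. By (6), the group contributes at most $C\sqrt{|I|}$. All heavy indices together contribute at most $C\sqrt{Kn}=Ck^{1/4}n^{3/4}$.

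**Light indices.** For a light index $i$, let $\alpha_B(i)$ be the unique $v\in\mathcal C$ with $\|x_i-Bv\|<\delta$, if there is one. Let $D_B$ be the domain of this partial map. We claim that any two maps $\alpha_B,\alpha_{B'}$ disagree on at most $3qn/K$ indices of $D_B\cap D_{B'}$.

To see this, consider the distinct pairs $(v,v')=(\alpha_B(i),\alpha_{B'}(i))$ with $v\ne v'$. Each satisfies $\|Bv-B'v'\|<2\delta$. By (P1), two such pairs cannot have the same first entry or the same second entry. So each pair shares a code point with at most two others.

If there were $3q$ pairs, we could greedily select $q$ of them with all entries distinct. This would violate (P2) with $O=(B')^*B$. Finally, the light indices that produce a given pair are within $2\delta$ of one another, so there are fewer than $n/K$ of them. The claim follows.

Now choose isometries $B_1,B_2,\dots$ for as long as the new domain $D_{B_l}$ can be made to contain more than $\lambda n$ indices not yet covered. This stops after at most $1/\lambda$ steps. Let $D$ be the union of the chosen domains. For $i\in D$, let $v_i=\alpha_{B_l}(i)$, where $l$ is the first index with $i\in D_{B_l}$. Neither $D$ nor the $v_i$ depend on $\sigma$.

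For any $B$, at most $\lambda n$ indices of $D_B$ lie outside $D$. By the claim, at most $3qn/(K\lambda)$ indices of $D_B\cap D$ have $\alpha_B(i)\ne v_i$. At every other light index, and for every $h$,
$$f_{B,h}(x_i)=\begin{cases}\phi(\langle x_i,Bv_i\rangle)\,h(v_i),&i\in D,\\0,&i\notin D.\end{cases}$$
This includes the indices outside $D_B$, where both sides vanish.

Replacing $f_{B,h}(x_i)$ by the right side at all light indices changes the Rademacher sum by at most
$$4\Big(\lambda n+\frac{3qn}{K\lambda}\Big)\le Ck^{1/4}n^{3/4}.$$
After this replacement, (6) bounds the sum by
$$C\,\mathbb E\sup_B\sum_{i\in D}\sigma_i\langle x_i,Bv_i\rangle+C\,\mathfrak r_n(\mathcal H).$$
Since $\|B\|_2=\sqrt k$, the expectation is at most $\sqrt k\ \mathbb E\|\sum_{i\in D}\sigma_i\,x_i\otimes v_i\|_2\le\sqrt{kn}\le k^{1/4}n^{3/4}$. Adding the heavy and light contributions proves the lemma. ∎
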